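# THE BEST UNIFORM CONVERGENCE RATE OF KERNEL DENSITY ESTIMATES WITH LOCAL BANDWIDTHS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a kernel estimate on $R^d$ with a nonnegative radial kernel $K$, and a density $f$ with bounded continuous second derivatives. Let the bandwidth be chosen separately at each point of estimation, with full knowledge of the sample and of $f$. If $K$ is radially nonincreasing, no choice gives a uniform error of smaller order than $(\log n/n)^{2/(d+4)}$, almost surely. If $K$ has compact support and a profile of bounded variation without upward jumps, the answer depends on a Gaussian persistence exponent $\theta(K)$. For $\theta<1+d/4$ the same order is the best possible. For $\theta>1+d/4$ and $f(x)=o(|x|^{-d})$, the smallest error is exactly zero for all large $n$, and data-driven bandwidths give the optimal rate for each Hölder smoothness $\beta>2$. We also obtain upper and lower limiting constants, which coincide, for example, for normal densities. For the kernels proportional to $|x|^p$ on $[-1,1]$, the transition occurs at $p=3/4$.

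## §1. Introduction

Suppose $X_1,X_2,\dots$ are independent observations in $R^d$ with distribution $F$ and density $f$. For a probability density $K$, write $K_h(y)=h^{-d}K(y/h)$ and

$$\hat f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad \hat f_{n,\infty}=0 .$$

On the line, Yang [1] obtained the almost sure uniform rate $(\log n/n)^{\lambda/(1+2\lambda)}$ for densities of smoothness $\lambda\le2$ and bounded symmetric unimodal kernels with a moment of order $\lambda$. Yang pointed out that more smoothness does not raise the exponent above $2/5$ when $K\ge0$, and also considered bandwidths computed from the sample.

Does the limit $2/5$ survive when the bandwidth depends on both the sample and the point $x$? Estimates of the form $\hat f_{n,H_n(x)}(x)$ include the nearest neighbour estimates and all local bandwidth selectors. The best uniform error available to them is

$$E_n=\sup_{x\in R^d}\ \inf_{0<h\le\infty}|\hat f_{n,h}(x)-f(x)|. \tag{1}$$

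Stute [2] and Giné and Guillou [3] found the exact size of the random error for a nonrandom bandwidth. Einmahl and Mason [4] gave upper bounds uniform in the bandwidth. Terrell and Scott [5] found little gain from local bandwidths on the line. Hazelton [6] and Sain and Scott [7] showed, however, that the bias can be removed where $f$ is convex. Devroye and Lugosi [8] studied the ideal local bandwidth in $L_1$, and proved that no data-driven rule matches it for all densities.

Attaching the bandwidths to the observations, as Abramson [9] did, gives a different estimate. For estimates of that kind, Giné and Sang [10] obtained the exponents $4/(8+d)$ and, on the line, $6/13$, on bounded sets where $f$ stays away from zero.

As far as we know, the order of (1) has not been determined. It cannot be found by balancing bias and variance. For the uniform kernel and a fixed $x$, the infimum in (1) is zero with probability tending to one, because the noise changes sign as $h$ varies. The problem is whether there are exceptional points at which $\hat f_{n,h}(x)$ is too small for every $h$ at once.

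We need some definitions. Let $v$ be the volume of the unit ball. Following [1], $f$ satisfies the *$\lambda$-condition*, $0<\lambda\le2$, if its average over each ball with centre $x$ and radius $r$ differs from $f(x)$ by at most a constant times $r^\lambda$. Such an $f$ is a uniform limit of its ball averages, so it is bounded, uniformly continuous and vanishes at infinity. Bounded continuous second derivatives give the $2$-condition.

We call a probability density $K$ *admissible* if

$$K(y)=k(v|y|^d)=\int 1\{v|y|^d\le u\}\,\nu(du) \tag{2}$$

for a finite signed measure $\nu$ on $(0,\infty)$ of one of the following types.

**Type I.** $\nu$ is carried by $(0,1]$ and has no negative atom.

**Type II.** $\nu\ge0$ and $\int|y|^2K(y)\,dy<\infty$.

A dilation of $K$ does not change $E_n$. Up to dilation and the values at jumps, type I consists of the compactly supported radial kernels whose profile has bounded variation and no upward jump. Type II consists of the bounded radially nonincreasing kernels with finite variance, such as the normal kernel and Yang's $2$-good kernels. The uniform kernel $U$, with $\nu$ the unit mass at $1$, is of both types.

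For type I, let $W$ be a standard Brownian motion and put

$$Y(t)=\int_0^tk(s/t)\,dW(s)=\int W(tu)\,\nu(du),$$

$$\theta=\theta(K)=\lim_{\Lambda\to\infty}\frac{-\log P\{Y(t)\le0\text{ for }1\le t\le\Lambda\}}{\log\Lambda}. \tag{3}$$

Define

$$\kappa=\Big(1-\frac{4\max(\theta,1)}{d+4}\Big)_+\quad\text{for type I},\qquad \kappa=\frac d{d+4}\quad\text{for type II}.$$

Lemma 3 shows that the limit (3) exists, and that $\theta\le1/2$ when $K$ is of both types. The two definitions of $\kappa$ are therefore consistent.

Let $\mathscr L$ be the set of finite convex combinations of the dilates $K_s$, $s>0$. Write $\sigma^2(L)=\int y_1^2L(y)\,dy$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(R^d)$. Put

$$Q=\inf_{L\in\mathscr L}\sigma(L)^{2d}\|L\|^4,\qquad \Gamma(x)=f(x)^2\,(-\Delta f(x))_+^d,$$

$$D(x)=(d+4)\Big(\frac{\kappa^2Q\,\Gamma(x)}{64(2d)^d}\Big)^{1/(d+4)},\qquad \delta_n=\Big(\frac{\log n}n\Big)^{2/(d+4)}.$$

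Finally, let

$$\mathscr C(K)=\{x: K_h*f(x)\le f(x)\text{ for all }h>0\},$$

$$\mathscr C^\circ(K)=\{x:\Delta f(x)<0,\ K_h*f(x)<f(x)\text{ for all }h>0\}.$$

Theorem 1 is proved in §2, and Theorems 2 and 3 in §3.

**Theorem 1.** *Let $K$ be admissible and let $f$ have bounded continuous second derivatives. Then, almost surely,*

$$\sup_{\mathscr C^\circ(K)}D\ \le\ \liminf_{n\to\infty}\frac{E_n}{\delta_n}\ \le\ \limsup_{n\to\infty}\frac{E_n}{\delta_n}\ \le\ \sup_{\mathscr C(K)}D<\infty. \tag{4}$$

*The left side is positive if and only if $\kappa>0$. If $f$ has a unique mode $x_0$ and $\Gamma$ is maximal there, both sides equal $D(x_0)$.*

Put $c_d=\big(d^2(d+2)^2/(16v^2(2d)^d)\big)^{1/(d+4)}$, so that $c_1=(9/128)^{1/5}$.

**Corollary 1.** *Let $f$ be as in Theorem 1, and let $K$ be any radially nonincreasing density. Almost surely, for all bandwidth functions $H_n$,*

$$\liminf_{n\to\infty}\delta_n^{-1}\sup_x|\hat f_{n,H_n(x)}(x)-f(x)|\ \ge\ c_d\sup_{\mathscr C^\circ(U)}\Gamma^{1/(d+4)}>0 .$$

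**Corollary 2.** *Let $K(y)$ be proportional to $|y|^p$, $p\ge0$, on a closed ball centred at $0$, and zero outside it. Then $\theta=1/2+p/d$. If $d=1$, and $f$ is as in Theorem 1 with a unique mode $x_0$ at which $\Gamma$ is maximal, then*

$$\lim_{n\to\infty}\Big(\frac n{\log n}\Big)^{2/5}E_n=\Big(\frac9{128}f(x_0)^2|f''(x_0)|\Big)^{1/5}\min\{1,(3-4p)_+\}^{2/5}\quad\text{a.s.}$$

Both corollaries follow quickly from Theorem 1. For the kernel of Corollary 2, $Y(t)$ has the sign of $\int_0^ts^{p/d}dW(s)$. This is a multiple of a Brownian motion at time $t^{1+2p/d}$, so $\theta=1/2+p/d$.

To find $Q$, let $L_0(y)=c(1-|y|^2)_+$ be the Epanechnikov kernel. If $L$ is a radial density with $\sigma(L)=\sigma(L_0)$, then
$$\langle L,L_0\rangle\ge c\int(1-|y|^2)L(y)\,dy=\|L_0\|^2 .$$
This gives the classical fact that $L_0$ minimizes $\sigma(L)^{2d}\|L\|^4$; the minimum is $4(d+2)^2v^{-2}(d+4)^{-d-2}$. Since $(1-r^2)_+r^{-p}$ is nonincreasing, $L_0$ is a mixture of dilates of the kernel of Corollary 2. Truncating and discretizing the mixture shows that $Q$ equals this minimum. Corollary 2 follows, and $p=0$ gives $D=c_d\Gamma^{1/(d+4)}$ for $U$.

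A radially nonincreasing density is bounded, off the origin, by a probability mixture of dilates of $U$. Hence $\sup_h\hat f_{n,h}(x)$ is no larger for it than for $U$. Corollary 1 now follows from Lemma 1 below and Theorem 1, both applied to $U$.

Thus the limit stated in [1] holds for unimodal kernels however the bandwidth is chosen. Nonnegativity alone does not impose it.

**Theorem 2.** *Let $f$ satisfy the $\lambda$-condition and $f(x)=o(|x|^{-d})$ as $|x|\to\infty$. Let $K$ be of type I with $\theta>1+d/(2\lambda)$. Then almost surely, for all large $n$, the equation $\hat f_{n,h}(x)=f(x)$ has a solution $h\in(0,\infty]$ for every $x\in R^d$. In particular $E_n=0$.*

For $d=1$ and $\lambda=2$, the kernel $K(y)=|y|$ on $[-1,1]$ satisfies the assumption. The next theorem replaces knowledge of $f$ by a preliminary estimate.

**Theorem 3.** *Let $K$ be admissible and let $\tilde f_n$ be any estimate. There is a bandwidth function $H_n$, computed from the sample and $\tilde f_n$ alone, such that for every bounded density $f$*

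$$\sup_x|\hat f_{n,H_n(x)}(x)-f(x)|\le\max\Big\{\sup_x|\tilde f_n(x)-f(x)|,\ E_n+\frac{\sup f}n\Big\}. \tag{5}$$

*Given $\beta>2$, one can choose $\tilde f_n$ so that the following hold for every density in the Hölder space $C^\beta(R^d)$.*

*(i) The bounds (4) hold with $E_n$ replaced by the left side of (5).*

*(ii) If $K$ is of type I with $\theta>1+d/4$, and $f(x)=o(|x|^{-d})$, the left side of (5) is $O((\log n/n)^{\beta/(2\beta+d)})$ a.s.*

The order in (ii) is the minimax order for Hölder classes; see Stone [11].

Several ideas in the proofs are borrowed. The reduction of a kernel to uniform kernels, as in (2), is Yang's device. Persistence exponents are surveyed in [12], and their stability under small changes of level is known; see [13]. We find exceptional points by the second moment method used for exceptional times of Brownian motion [14]. The duality behind the constant $D$ is that of optimal recovery [15].

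## §2. The Proof of Theorem 1

The letters $c,C$ denote positive constants independent of $n$, and $n$ is taken large. Put

$$M_n(x)=\sup_{h>0}\hat f_{n,h}(x).$$

**Lemma 1.** *Let $K$ be admissible. If $0\le a<M_n(x)$, there is a largest $h\in(0,\infty]$ with $\hat f_{n,h}(x)=a$. Consequently $E_n=\sup_x(f(x)-M_n(x))_+$.*

*Proof.* For $a=0$ take $h=\infty$. Let $a>0$. By (2), the function $h\mapsto\hat f_{n,h}(x)$ is right continuous, has left limits, jumps only upwards, and tends to $0$ at infinity. At $h^*=\sup\{h:\hat f_{n,h}(x)\ge a\}$ its value is at least $a$, since there is no downward jump. It is at most $a$ by right continuity. ∎

Lemmas 2 to 4 will also be used in §3, so for them we assume only the $\lambda$-condition on $f$. Set

$$\gamma=\frac{2\lambda}{2\lambda+d},\qquad \ell=(\log n)^{10d},\qquad T=n^\gamma/\ell,\qquad m=n+\sqrt n\log n .$$

Let $N$ be a Poisson variable with mean $m$, independent of the sample. Then $\Pi=\{X_1,\dots,X_N\}$ is a Poisson process with intensity $mf$. Write $\Pi(A)$ for its number of points in $A$.

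Let $B_x(t)$ be the closed ball with centre $x$ and volume $t/n$. Throughout, $t$ and $h$ are related by $t=nh^d$. Put

$$S_x(t)=\sum_{X\in\Pi}K\Big(\frac{x-X}h\Big)=\int\Pi(B_x(tu))\,\nu(du),\qquad Z_x(t)=S_x(t)-ES_x(t).$$

Then $ES_x(t)=(m/n)\,t\,K_h*f(x)$. For type I, $S_x(t)$ depends only on the points in $B_x(t)$. Fix $J\ge3$, with $J\ge2\theta+2$ for type I.

**Lemma 2.** *There is an event $\Omega_n$ with $P(\Omega_n^c)\le n^{-J}$ on which $N\ge n$ and the following hold for all $x$.*

*(a) For all $t>0$,*
$$|Z_x(t)|\le C\int\Big(\sqrt{nF(B_x(tu))\log n}+\log n\Big)|\nu|(du)\le C\big(\sqrt{t\log n}+\log n\big).$$

*(b) If $\tau\ge1$, $t\ge\ell\tau$ and $y\in B_x(\tau)$, then $|Z_x(t)-Z_y(t)|\le\sqrt t/\log n$.*

*(c) If $\tau\ge1$ and $t\ge\ell\tau$, the centred contribution to $Z_x(t)$ of the points in $B_x(\tau)$ has absolute value at most $\sqrt t/\log n$.*

*(d) If $n\le n'\le n+n/\ell$ and $\ell\le t\le n/\ell$, then*
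$$\big|n'h^d\big(\hat f_{n',h}(x)-K_h*f(x)\big)-Z_x(t)\big|\le\sqrt t/\log n .$$

*Proof.* Balls and differences of two balls form a class whose shatter function $\mathsf s$ grows polynomially. Let $F_j$ be the empirical measure of $j$ observations. The relative Vapnik–Chervonenkis inequalities [16, Theorem 5.1] state that, with probability at least $1-2\alpha$, every set $A$ of the class satisfies

$$|F_j(A)-F(A)|^2\le4\max(F_j(A),F(A))\,\frac{\log\mathsf s(2j)+\log(4/\alpha)}j .$$

Take $\alpha=n^{-J-3}$ and apply this to each block of consecutive observations. Together with a Poisson tail bound, it gives an event $\Omega_n$ of the required probability on which $|N-m|\le C\sqrt{n\log n}$ and

$$\Big|\sum_{i<l\le j}\big(1_A(X_l)-F(A)\big)\Big|\le C\Big(\sqrt{(j-i)F(A)\log n}+\log n\Big) \tag{6}$$

for all such $A$ and all $0\le i<j\le2n$. On this event $n\le N\le2n$ and

$$|\Pi(A)-mF(A)|\le C\big(\sqrt{nF(A)\log n}+\log n\big). \tag{7}$$

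We integrate these bounds against $|\nu|$, using $\int(1+u)|\nu|(du)<\infty$ and $nF(B_x(t))\le Ct$.

For (a), apply (7) to $B_x(tu)$. For (b), apply it to the two differences of $B_x(tu)$ and $B_y(tu)$, each of which has
$$nF(A)\le C(tu)^{1-1/d}\tau^{1/d}\le Ct(1+u)(\log n)^{-10}.$$
For (c), apply it to $B_x(\min(tu,\tau))$.

For (d), note that $|n'-N|\le2n/\ell$. By (6), the two centred counts of $B_x(tu)$ differ by at most
$$C\big(\sqrt{tu\log n/\ell}+\log n\big)+|N-m|F(B_x(tu)).$$
The last term is at most $Cu\sqrt{t\log n/\ell}$ because $t\le n/\ell$. ∎

**Lemma 3.** *Let $K$ be of type I and put $\pi(\Lambda,a)=P\{Y(t)\le a\sqrt t\text{ for }1\le t\le\Lambda\}$. The limit (3) exists and is finite. If $a_n\to0$, then*
$$\pi(\Lambda,a)=\Lambda^{-\theta}n^{o(1)}$$
*uniformly in $1\le\Lambda\le n$ and $|a|\le a_n$. If $\nu\ge0$, then $\theta\le1/2$.*

*Proof.* For $a>0$, shift $W$ by the function with derivative $-a\max(s,1)^{-1/2}1\{s\le\Lambda\}$. Since $k\ge0$ and $\int_0^1k=1$, this lowers $Y(t)$ by at least $a\sqrt t$ on $[1,\Lambda]$. The Cameron–Martin formula and Hölder's inequality give, for real $b$ and $q>1$,

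$$\pi(\Lambda,b+a)\le\pi(\Lambda,b)^{1/q}\exp\Big(\frac{a^2(1+\log\Lambda)}{2(q-1)}\Big). \tag{8}$$

As $Y$ is continuous, $\pi(\Lambda,a)>0$ for large $a$. Thus $\pi(\Lambda,0)>0$ by (8).

The covariances of $Y$ are nonnegative, and $Y(c\,\cdot)$ has the law of $\sqrt c\,Y$. Slepian's inequality therefore gives $\pi(\Lambda\Lambda',0)\ge\pi(\Lambda,0)\pi(\Lambda',0)$. Subadditivity proves that (3) exists and is finite, and the uniform assertion follows for $a=0$. For the other levels, use (8) with $a=a_n$ and $b=0$ or $b=-a_n$, and let $q\downarrow1$ after $n\to\infty$.

Suppose $\nu\ge0$. The event that $W\le1$ on $[0,n]$ has probability at least $cn^{-1/2}$, and it implies $Y\le k(0)$ on $[\ell,n]$. Hence $\pi(n/\ell,k(0)/\sqrt\ell)\ge cn^{-1/2}$, so $\theta\le1/2$. ∎

**Lemma 4.** *Let $K$ be of type I, $c>0$ and $a_n\to0$. Uniformly over $f(x)\ge c$, $\ell\le t'\le t''\le T$ and $|a|\le a_n$,*

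$$P\{Z_x(t)\le a\sqrt t\text{ for }t'\le t\le t''\}=(t''/t')^{-\theta}n^{o(1)} .$$

*Proof.* For $s\le T$ we have $\sqrt s\,(s/n)^{\lambda/d}=(s/n^\gamma)^{(2\lambda+d)/(2d)}\le\ell^{-1/2}$. Put $\mu_x(s)=mF(B_x(s))$. The $\lambda$-condition gives

$$|\mu_x(s)-f(x)s|\le\frac{\sqrt s}{\log n},\qquad t\,|K_h*f(x)-f(x)|\le\frac{\sqrt t}{\log n}\qquad(s,t\le T). \tag{9}$$

The process $\Pi(B_x(s))$ has the law of $\mathscr N(\mu_x(s))$, where $\mathscr N$ is a unit Poisson process. By the Komlós–Major–Tusnády theorem [17], we can couple $\mathscr N$ with $W$ so that, outside probability $n^{-J}$,
$$\sup_{s\le2n}|\mathscr N(s)-s-W(s)|\le(\log n)^2 .$$
Outside a further probability $n^{-J}$, a union bound gives $|W(s)-W(s')|\le(1+|s-s'|)^{1/2}\log n$ for all $s,s'\le2n$. Using (9), we obtain for $\ell\le t\le T$

$$Z_x(t)=Y(f(x)t)+O\big((\log n)^2+t^{1/4}\log n\big)=Y(f(x)t)+O(\sqrt t/\log n).$$

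Now apply scaling and Lemma 3. The exceptional probabilities are negligible because $J>\theta$. ∎

We shall use four standard facts about a Poisson process with finite intensity measure $\mu$.

**(P1)** Events preserved by deleting points, called decreasing events, are positively correlated. This is the Harris–FKG inequality [18, Theorem 20.4].

**(P2)** Let $P'$ be the Poisson law with intensity $(1-q)\mu$, where $q$ is a function with values in $[0,1]$. Its relative entropy is $I=\int[(1-q)\log(1-q)+q]\,d\mu$, and every event $G$ satisfies
$$P'(G)\log(1/P(G))\le I+\log2 .$$
The integrand is at most $q^2$, and is asymptotic to $q^2/2$ as $q\to0$.

**(P3)** For a ball $B_0$, $E\sup_{B\subset B_0}|\Pi(B)-\mu(B)|\le C\sqrt{\mu(B_0)}$, the supremum being over balls. This follows by conditioning on $\Pi(B_0)$ from the bound $E\sup_B|F_j(B)-F(B)|\le C/\sqrt j$, valid for every $F$ [19, Chapters 3 and 4].

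**(P4)** If $\varphi\ge0$ and $r>0$, the Laplace transform formula gives
$$P\Big\{\sum_{X\in\Pi}\varphi(X)-\int\varphi\,d\mu\le-r\Big\}\le\exp\Big(-\frac{r^2}{2\int\varphi^2d\mu}\Big).$$

For the rest of this section $f$ is as in Theorem 1, so $\lambda=2$ and $\gamma=4/(d+4)$. Put $h_n=\sqrt{\delta_n}$ and $t_n=nh_n^d$. Then

$$t_n\delta_n^2=\log n,\qquad t_n=\ell T(\log n)^{d/(d+4)} .$$

The next lemma produces the exceptional points.

**Lemma 5.** *Let $K$ be admissible. Let $g\ge0$ be continuous with compact support and $\|g\|^2<2\kappa f(x_0)$. Let $V$ be a neighbourhood of $x_0$, and $\varepsilon>0$. Almost surely, for all large $n$, there is $x\in V$ such that*

$$\hat f_{n,sh_n}(x)\le K_{sh_n}*f(x)-\delta_n\big(\langle K_s,g\rangle-\varepsilon\big)\quad\text{for all }s>0. \tag{10}$$

*Proof.* For type II we have $K_s=\int U_{su^{1/d}}\,u\,\nu(du)$, where $u\,\nu(du)$ is a probability measure. Also $U$ and $K$ have the same $\kappa$. So (10) for $U$ implies (10) for $K$, and we may assume that $K$ is of type I.

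Shrink $V$ to a ball and choose $\eta>0$ so that $f\ge c$ and $\|g\|^2/(2f)\le\kappa-2\eta$ on $V$. The centres $z$ below lie in the concentric ball of half the radius.

Write $t=s^dt_n$. Say that $x$ is *low* on a set of values of $t$ if, throughout that set,

$$Z_x(t)\le-t\delta_n\big(\langle K_s,g\rangle-\varepsilon/2\big). \tag{11}$$

This is a decreasing event because $K\ge0$. The right side of (11) has absolute value at most $C_1t\delta_n$, where $C_1=\sup g+\varepsilon$. For $t\le T$ this is at most $\sqrt t/\log n$.

On $\Omega_n$ we have $\hat f_{n,h}(x)\le S_x(t)/t$, and $m/n-1=o(\delta_n)$. Hence on $\Omega_n$ a point which is low on $(0,\infty)$ satisfies (10).

*Step 1. One dyadic range.* For $1\le\tau\le t_n$ we claim that

$$P\{\text{every }x\in B_z(\tau)\text{ is low on }[\tau/2,\tau]\}\ge\exp\{-C(1+\tau\delta_n^2)\}. \tag{12}$$

Multiply the intensity in $B_z(2^d\tau)$ by $1-q$, where $q=\min\{1,C_2(\delta_n+\tau^{-1/2})\}$. We keep the original centring in $Z_x(t)$, and note that $ES_x(t)\ge ct$.

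If $q=1$, then $Z_x(t)\le-ct$ under the new law, and (11) holds. If $q<1$, then (P3) shows that with new probability at least $1/2$,
$$Z_x(t)\le-qct+C\sqrt\tau$$
for all the $x$ and $t$ concerned. This implies (11) if $C_2$ is large enough. The relative entropy is at most $Cq^2\tau$, so (P2) gives (12).

Similarly, a given $x$ is low on $(0,1]$ whenever $B_x(1)$ contains no point of $\Pi$. This has probability at least $c$.

*Step 2. The range $(0,T]$.* For $x\in B_z(T)$, let $G_x$ be the event that $x$ is low on $(0,T]$. Cover $[1,\ell]$ by $O(\log\log n)$ dyadic ranges and apply Step 1 with centre $x$. Combining this with Lemma 4 by (P1), we get

$$P(G_x)\ge T^{-\theta}n^{-o(1)} . \tag{13}$$

For $x,y\in B_z(T)$, put $\tau=nv(|x-y|/3)^d$, so that $\tau\le T$. We claim that

$$P(G_x\cap G_y)\le T^{-\theta}\max(\tau,1)^{-\theta}n^{o(1)} . \tag{14}$$

For $\tau\le1$, apply Lemma 4 to $G_x$ alone. For $\tau>1$, the balls $B_x(\tau)$ and $B_y(\tau)$ are disjoint and lie in $B_x(4^d\tau)$. Let $Z_x^{\rm out}$ be the centred contribution of the points outside this last ball. By Lemma 2(c), $G_x\cap G_y\cap\Omega_n$ implies the three independent events

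$$\{Z_x(t)\le\sqrt t/\log n\ \text{ for }\ell\le t\le\tau\},\qquad\{Z_y(t)\le\sqrt t/\log n\ \text{ for }\ell\le t\le\tau\},$$

$$\{Z_x^{\rm out}(t)\le2\sqrt t/\log n\ \text{ for }4^d\ell\tau\le t\le T\}.$$

On $\Omega_n$ the third event implies $Z_x(t)\le3\sqrt t/\log n$ on the same range. By Lemma 4, the three probabilities are at most $n^{o(1)}$ times $\tau^{-\theta}$, $\tau^{-\theta}$ and $(T/\tau)^{-\theta}$, respectively. These bounds remain true when a range is empty, since $\ell=n^{o(1)}$. As $P(\Omega_n^c)\le T^{-2\theta}$, (14) follows.

Let $\xi=n\int_{B_z(T)}1_{G_x}\,dx$. By (13) and (14),

$$E\xi\ge T^{1-\theta}n^{-o(1)},\qquad E\xi^2\le n^{o(1)}T^{1-\theta}\int_0^T\max(\tau,1)^{-\theta}d\tau\le T^{1-\theta+(1-\theta)_+}n^{o(1)} .$$

The Cauchy–Schwarz inequality gives

$$P\{\xi>0\}\ge n^{-\gamma(\theta-1)_+-o(1)} . \tag{15}$$

The event $\{\xi>0\}$ is decreasing.

*Step 3. The range $[T,s_0^dt_n]$.* For fixed $s_0<1$, cover this range by $O(\log\log n)$ dyadic ranges with right endpoints $\tau=2^{-j}s_0^dt_n\ge T$. The sum of the numbers $\tau\delta_n^2$ is at most $2s_0^d\log n$. By (12) and (P1), we can fix $s_0$ so small that

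$$P\{\text{every }x\in B_z(T)\text{ is low on }[T,s_0^dt_n]\}\ge n^{-\eta}. \tag{16}$$

*Step 4. The range $[s_1^dt_n,\infty)$.* For $s\ge1$, Lemma 2(a) gives $|Z_x(t)|\le Cs^{-d/2}t\delta_n$ on $\Omega_n$. Also $\langle K_s,g\rangle\le Cs^{-d}$. Fix $s_1>1$ so large that, on $\Omega_n$, every point is low on this range.

*Step 5. The range $[s_0^dt_n,s_1^dt_n]$.* Replace the intensity by
$$m\big[f(y)-\delta_ng((y-z)/h_n)\big].$$
For $x\in B_z(T)$ we have $|x-z|=o(h_n)$. The mean of $S_x(t)$ therefore falls by $t\delta_n(\langle K_s,g\rangle+o(1))$, uniformly on the range. By (P3), the fluctuations about the new mean are uniformly $O_P(\sqrt{t_n})=o_P(t_n\delta_n)$.

So every $x\in B_z(T)$ is low on the range with new probability tending to one. The relative entropy is $(\|g\|^2/(2f(z))+o(1))\log n$. By (P2),

$$P\{\text{every }x\in B_z(T)\text{ is low on }[s_0^dt_n,s_1^dt_n]\}\ge n^{-\kappa+2\eta-o(1)} . \tag{17}$$

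*Step 6. Independent trials.* The estimates above are uniform in $z$. The hypothesis forces $\kappa>0$, so $\kappa=1-\gamma-\gamma(\theta-1)_+$. By (P1), the events in (15), (16) and (17) occur together with probability at least $n^{-(1-\gamma)+\eta-o(1)}$.

They depend only on the points within distance $Ch_n$ of $z$. We can choose $ch_n^{-d}=n^{1-\gamma-o(1)}$ centres for which these neighbourhoods are disjoint. With Step 4, the probability that no $x\in V$ satisfies (10) is at most
$$\exp(-n^{\eta-o(1)})+n^{-J}.$$
The Borel–Cantelli lemma finishes the proof. ∎

We turn to Theorem 1. For $a,b\ge0$,
$$\inf_{s>0}\,(as^2+bs^{-d/2})=(d+4)\big(a^db^4/(256\,d^d)\big)^{1/(d+4)} .$$
Since $\mathscr L$ is closed under dilation, it follows that

$$D(x)=\inf_{L\in\mathscr L}\Big[\tfrac12(-\Delta f(x))_+\sigma^2(L)+\sqrt{2\kappa f(x)}\,\|L\|\Big]. \tag{18}$$

Taylor's formula gives $|f-K_h*f|\le Ch^2$ and, uniformly on compact sets as $h\to0$,

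$$f(x)-K_h*f(x)=-\tfrac12\Delta f(x)\sigma^2(K)h^2+o(h^2). \tag{19}$$

**The set $\mathscr C^\circ(K)$ is not empty.** Choose $R$ such that $f\le\frac12\max f$ for $|y|>R$, and $\varepsilon>0$ with $9\varepsilon R^2<\frac12\max f$. Let $x_0$ maximize $f(y)+\varepsilon|y|^2$ over $|y|\le3R$. Then $f(x_0)>\frac12\max f$, so $|x_0|\le R$ and $\Delta f(x_0)<0$.

The average of $f$ over the sphere of radius $r$ about $x_0$ is at most $f(x_0)-\varepsilon r^2$ if $r\le2R$, and at most $\frac12\max f$ if $r>2R$. As $K$ is radial, $x_0\in\mathscr C^\circ(K)$.

We saw in §1 that $Q$ is at least its positive Epanechnikov value. Thus the left side of (4) is positive exactly when $\kappa>0$. Moreover $\max\Gamma>0$, so a unique mode which maximizes $\Gamma$ belongs to $\mathscr C^\circ(K)$. This proves the last two sentences of the theorem.

**The lower bound.** We may assume $\kappa>0$. Fix $x_0\in\mathscr C^\circ(K)$ and $0<D'<D(x_0)$, and put $b=-\frac12\Delta f(x_0)$. We first construct a function $g$, as in Lemma 5, with

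$$\inf_{s>0}\big[\langle K_s,g\rangle+b\sigma^2(K)s^2\big]>D' . \tag{20}$$

By (18), there is $0<\rho<\sqrt{2\kappa f(x_0)}$ with $\inf_L[\rho\|L\|+b\sigma^2(L)]>D'$. The expression $\langle L,g\rangle+b\sigma^2(L)$ is affine in each variable. It is weakly continuous in $g$ on the weakly compact ball $\|g\|\le\rho$. By the minimax theorem [20], the maximum over this ball and the infimum over $\mathscr L$ can be interchanged. This gives $g_0$ with $\|g_0\|\le\rho$ satisfying (20). Taking its positive part, we may assume $g_0\ge0$.

Choose a continuous compactly supported $g_1\ge0$, equal to $2D'$ near $0$, with $\|g_1\|<\sqrt{2\kappa f(x_0)}-\rho$. For $g_1$, the bracket in (20) exceeds $3D'/2$ outside a compact interval of positive $s$. On that interval $\|K_s\|$ is bounded. We may therefore take $g=g_1+g_2$, where $g_2\ge0$ is continuous, compactly supported and close enough to $g_0$ in $L_2$.

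Choose $\varepsilon>0$ so that the infimum in (20) exceeds $D'+2\varepsilon$. On a small neighbourhood $V$ of $x_0$,

$$f(x)-K_h*f(x)\ge c\min(h^2,1)\quad\text{for all }h>0 .$$

For small $h$ this follows from (19), and for large $h$ from $K_h*f\le Ch^{-d}$. For the remaining $h$ it follows from continuity and $x_0\in\mathscr C^\circ(K)$.

Fix $s_2$ with $cs_2^2\ge D'+\varepsilon$. For $s>s_2$ and $x\in V$ we then have $f(x)-K_{sh_n}*f(x)\ge(D'+\varepsilon)\delta_n$. After shrinking $V$, (19) gives
$$f(x)-K_{sh_n}*f(x)\ge(b\sigma^2(K)s^2-\varepsilon)\delta_n\qquad(s\le s_2).$$
At the point supplied by Lemma 5, these two bounds and (20) yield $M_n(x)\le f(x)-D'\delta_n$. Hence $\liminf E_n/\delta_n\ge D'$ a.s. A countable sequence of choices of $x_0$ and $D'$ proves the lower bound in (4).

**The upper bound.** Fix $D'>\sup_{\mathscr C(K)}D$. Call $x$ *bad* if $M_{n'}(x)<f(x)-D'\delta_{n'}$ for some $n'\in[n,n+n/\ell]$.

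It suffices to show that a bad point exists with probability at most $n^{-c}$. Indeed, the large integers can be covered by such intervals, with $O(j^{10d})$ left endpoints in $[2^j,2^{j+1})$. The probabilities are then summable, and Lemma 1 applies.

By Lemma 2(d), on $\Omega_n$ a bad point satisfies

$$Z_x(t)\le\frac{n'}n\,t\,\big[f(x)-K_h*f(x)-D'\delta_{n'}\big]+\frac{\sqrt t}{\log n}\qquad(\ell\le t\le n/\ell). \tag{21}$$

Fix $s$ so small that $|f-K_{sh_n}*f|\le D'\delta_n/2$, and let $t=s^dt_n$. Then (21) gives $Z_x(t)\le-(D'/2-o(1))t\delta_n$. On the other hand, Lemma 2(a), uniform continuity of $f$ and dominated convergence give
$$|Z_x(t)|\le C(\sqrt\varepsilon+o(1))s^{-d/2}t\delta_n\quad\text{uniformly on }\{f\le\varepsilon\}.$$
So for small $\varepsilon$ all bad points lie, on $\Omega_n$, in the compact set $\{f\ge\varepsilon\}$. It remains to treat a neighbourhood $V$ of each point $x_0$ of this set.

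If $x_0\notin\mathscr C(K)$, some fixed $h$ satisfies $K_h*f-f\ge c$ near $x_0$. By (6), $\hat f_{n',h}-K_h*f$ tends to zero uniformly on $\Omega_n$. Thus this neighbourhood has no bad point on $\Omega_n$.

Let $x_0\in\mathscr C(K)$. By (18), we can choose $L=\sum_jw_jK_{s_j}\in\mathscr L$, numbers $\kappa'>\kappa$ and $r,\eta>0$, and a ball $V$ about $x_0$ on which

$$f\ge c,\qquad\sqrt{2\kappa'f}\,\|L\|\le r,\qquad-\tfrac12\Delta f\,\sigma^2(L)+r+\eta\le D' .$$

Put
$$R_x=\sum_jw_j\frac{Z_x(s_j^dt_n)}{s_j^dt_n},$$
which is the centred version of $n^{-1}\sum_{X\in\Pi}L_{h_n}(x-X)$. By (19) and (21), a bad point of $V$ satisfies $R_x\le-(r+\eta-o(1))\delta_n$ on $\Omega_n$. For $y\in V$, the variance of $R_y$ is $(f(y)+o(1))\|L\|^2/t_n$. So (P4) gives

$$P\{R_y\le-r\delta_n\}\le n^{-\kappa'+o(1)} . \tag{22}$$

The same bound holds for the centred contribution $R_y^{\rm out}$ of the points outside $B_y(T)$, whose variance is no larger.

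Suppose first that $K$ is of type II or that $\theta\le1$. Cover $V$ by $O(n/T)$ balls $B_y(T)$ with $y\in V$. If one of them contains a bad point of $V$, Lemma 2(b) gives $R_y\le-r\delta_n$ on $\Omega_n$. By (22), the total probability is at most
$$n^{1-\gamma-\kappa'+o(1)}+n^{-J}=n^{\kappa-\kappa'+o(1)}+n^{-J}.$$

Suppose next that $K$ is of type I and $\theta>1$. Cover $V$ by $O(n)$ balls $B_y(1)$ with $y\in V$. If one of them contains a bad point of $V$, then (9), (21) and Lemma 2(b) give, on $\Omega_n$,

$$Z_y(t)\le C\sqrt t/\log n\qquad(\ell\le t\le T). \tag{23}$$

Lemma 2(b) and (c) also give $R_y^{\rm out}\le-r\delta_n$. These two events are independent, because (23) involves only the points in $B_y(T)$. By Lemma 4 and (22), the total probability is at most
$$n^{1-\gamma\theta-\kappa'+o(1)}+n^{-J}\le n^{\kappa-\kappa'+o(1)}+n^{-J}.$$

Since $\kappa'>\kappa$, Theorem 1 is proved. ∎

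**Remarks.**

1. Let $f$ be normal on the line, so that $f$ and $|f''|$ are both maximal at the mode. By [3], (18) and Taylor's formula, the Epanechnikov kernel with a suitable nonrandom bandwidth $sh_n$ attains the lower bound of Corollary 1. For this density, no symmetric unimodal kernel with any local bandwidth improves on it, even in the constant.

2. Smooth kernels can have arbitrarily large $\theta$. If $K$ is of type I and $k$ vanishes on $[0,a]$, the variables $Y(a^{-j})$, $j\ge0$, are independent and centred normal. Hence $\theta\ge\log2/\log(1/a)$.

3. At $\theta=1+d/4$, Theorem 1 gives $E_n=o(\delta_n)$ a.s. We do not determine the exact order in this case. Nor do we claim that the two constants in (4) agree for every $f$.

## §3. The Proofs of Theorems 2 and 3

**Proof of Theorem 2.** By Lemma 1, it is enough to show that a.s., for all large $n$, $M_n>f$ everywhere.

The profile of $K$ has bounded variation and positive integral, so $K\ge c$ on some shell $0<a\le|y|\le a'$ with $a<a'$. Choose a ball about the origin with $F$-measure at least $2/3$. Almost surely it eventually contains half of the sample. For large $|x|$ take $h=2|x|/(a+a')$. Every observation in the ball then satisfies $a\le|x-X_i|/h\le a'$, and hence

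$$M_n(x)\ge c|x|^{-d}>f(x).$$

There remains a fixed compact set, and we treat a neighbourhood of each of its points $x_0$.

Suppose $f(x_0)=0$. Since $\int_0^\infty K_h(y)\,dh/h$ is a positive multiple of $|y|^{-d}$, some $h$ satisfies $K_h*f(x_0)>0$. Thus $K_h*f-f\ge c$ near $x_0$. By (6), a.s. $M_n>f$ on this neighbourhood for all large $n$.

Suppose $f(x_0)>0$, and take a ball $V$ about $x_0$ on which $f\ge c$. Cover $V$ by $O(n)$ balls $B_y(1)$ with $y\in V$. Assume that $M_{n'}(x)\le f(x)$ for some $x\in V$ and some $n'\in[n,n+n/\ell]$. On $\Omega_n$, Lemma 2(d) gives (21) with $D'=0$. By (9) and Lemma 2(b), (23) then holds at one of the centres $y$, where now $\gamma=2\lambda/(2\lambda+d)$.

By Lemma 4, this has probability at most $n^{1-\gamma\theta+o(1)}+n^{-J}$. The hypothesis on $\theta$ says precisely that $\gamma\theta>1$. Summing over the intervals $[n,n+n/\ell]$ used in §2 and applying the Borel–Cantelli lemma completes the proof. ∎

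**Proof of Theorem 3.** Put

$$a_n(x)=\min\{\tilde f_n(x)_+,\ (1-1/n)M_n(x)\}.$$

Let $H_n(x)$ be the largest $h\in(0,\infty]$ with $\hat f_{n,h}(x)=a_n(x)$. It exists by Lemma 1, and equals $\infty$ when $a_n(x)=0$. We have $a_n-f\le|\tilde f_n-f|$ and $f-(\tilde f_n)_+\le|\tilde f_n-f|$. Also

$$f-(1-1/n)M_n=(1-1/n)(f-M_n)+f/n\le E_n+\frac{\sup f}n .$$

This proves (5).

Given $\beta>2$, let $\tilde f_n$ be an ordinary kernel estimate with bandwidth $(\log n/n)^{1/(2\beta+d)}$. Use a smooth compactly supported signed kernel of integral one whose moments of orders $1,\dots,\lfloor\beta\rfloor$ vanish. For $f\in C^\beta(R^d)$, Taylor's formula and [3] give

$$\sup_x|\tilde f_n(x)-f(x)|=O\big((\log n/n)^{\beta/(2\beta+d)}\big)=o(\delta_n)\quad\text{a.s.}$$

The left side of (5) is at least $E_n$, so (i) follows from Theorem 1. Assertion (ii) follows from (5) and Theorem 2 with $\lambda=2$. ∎

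This construction follows the preliminary estimate and need not integrate to one. Its purpose is to show that the rates above can be reached without knowing $f$.
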